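# ASP(Q) programs with linear dominance tests: A complexity classification of the propositional case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ASP(Q) with weak constraints, quantifiers range over the answer sets whose cost vectors are lexicographically optimal. Cuteri, Mazzotta and Ricca proved that, with two alternating quantifiers, this optimization does not raise the complexity of coherence. We ask for which other comparisons of cost vectors this remains true. We answer the question for propositional normal programs with non-negative binary weights and a fixed number of levels, under every fixed irreflexive comparison definable in Presburger arithmetic. With one existential quantifier, coherence is complete for a level of the Boolean hierarchy, for $\Theta_2^P$, for $\Delta_2^P$, or for $\Sigma_2^P$. With the prefix $\exists\forall$, it is $\Sigma_2^P$-complete in the first three cases and $\Sigma_3^P$-complete in the last, and this dichotomy is decidable. We also classify brave reasoning for $\exists\forall$ programs. As a by-product, the existence of a Condorcet winner for any fixed number of voters given by circuits is $\Delta_2^P$-complete, which settles a question of Gilboa, Goldberg, Koutsoupias and Nisan.

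## 1 Introduction

Answer Set Programming with Quantifiers, ASP(Q), expresses problems in the Polynomial Hierarchy by quantifying over answer sets (Amendola et al. 2019). When subprograms contain weak constraints, the quantifiers range over optimal answer sets only (Mazzotta et al. 2024). Optimality is itself a universal statement, so one might expect it to cost an extra alternation. Cuteri et al. (2026) showed that for two quantifiers it does not. In their translation, the first player supplies one answer set of a *clone* of the second subprogram, and this answer set exposes all non-optimal replies at once.

That argument relies on the lexicographic comparison of costs. A modeler may instead want to ignore small differences at each priority level, to treat levels as independent objectives, or to let the levels vote. Each choice changes only the test that compares two cost vectors. This raises the question of which tests keep coherence at the second level.

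We answer it for all irreflexive tests definable in linear integer arithmetic, without assuming transitivity or monotonicity. Programs are propositional and normal, weights are non-negative and binary, and the test and the number of levels are fixed. The answer depends on two functions of the cost bound $W$, defined in Section 3. The function $\rho(W)$ measures how often a candidate can be proposed and then refuted. The function $\mu(W)$ counts mutually non-dominating candidates that each have a private refutation.

| Type | Growth | Coherence, $\exists$ | Coherence, $\exists\forall$ | Brave reasoning, $\exists\forall$ |
|---|---|---|---|---|
| I$_k$ | $\max_W\rho(W)=k$ | $BH_k(NP)$ | $\Sigma_2^P$ | $BH_k(\Sigma_2^P)$ |
| II | $\rho$ unbounded and polylogarithmic | $\Theta_2^P$ | $\Sigma_2^P$ | $\Theta_3^P$ |
| III | $\mu$ polylogarithmic, $\rho$ not | $\Delta_2^P$ | $\Sigma_2^P$ | $\Delta_3^P$ |
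| IV | $\mu$ not polylogarithmic | $\Sigma_2^P$ | $\Sigma_3^P$ | $\Sigma_4^P$ |

*Table 1. Every test has exactly one type. All entries are completeness results.*

The lexicographic order has type III. It keeps this type if a fixed absolute tolerance is allowed at each level. A fixed relative tolerance, however small, gives type III with one level and type IV with two or more. The upper bound for type III also determines the complexity of the Condorcet problem for any fixed number of voters, which Gilboa et al. (2025) left open from three voters on.

## 2 Background

### 2.1 Programs and dominance tests

Fix $d\ge1$. A *program* $P$ is a finite set of propositional normal rules, hard constraints, and weak constraints $\leftarrow^\omega B\ [w@l,\vec t\,]$. Weights $w\in\mathbb N$ are written in binary, and $l\in\{1,\dots,d\}$. The *cost* of an answer set $M$ is a vector in $\mathbb N^d$. Its $l$-th entry is the sum of $w$ over the distinct tuples $(w,l,\vec t\,)$ of weak constraints whose body is true in $M$.

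**Definition 1 (Linear dominance test).** A *linear dominance test*, or *test*, is an irreflexive relation $\prec$ on $\mathbb N^d$ definable in Presburger arithmetic. We read $b\prec a$ as "$b$ dominates $a$". An answer set of $P$ is *optimal* if its cost is not dominated by the cost of any answer set of $P$.

By quantifier elimination, a Presburger relation on $\mathbb N^s$ is a finite union of *cells* with a common modulus $q\ge1$. A cell consists of the integer pairs $(x,y)$ with $x\equiv r$ and $y\equiv r'\pmod q$ that satisfy finitely many inequalities

$$f(x)+g(y)+e\ge0. \tag{1}$$

Here $r,r'$ are residue vectors, $f,g$ are integer linear forms, and $e\in\mathbb Z$. We include the non-negativity of all coordinates among the inequalities of each cell. In particular, a fixed test can be evaluated in polynomial time.

### 2.2 ASP with quantifiers

We follow Mazzotta et al. (2024) and Cuteri et al. (2026), with $\prec$ in place of the lexicographic order. A *quantified program* has the form

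$$\Box_1P_1\cdots\Box_nP_n:C:C^\omega,$$

where $\Box_i\in\{\exists^{st},\forall^{st}\}$, $C$ is a stratified program with hard constraints, and $C^\omega$ is a set of weak constraints over the atoms of $P_1$. The set $\mathit{fix}_P(M)$ consists of the facts and constraints that force the atoms of $P$ to take their values in $M$.

*Coherence* is defined by recursion. The program $C$ is coherent if it has an answer set. The program $\exists^{st}P\,\Pi'$ (resp. $\forall^{st}P\,\Pi'$) is coherent if, for some (resp. every) optimal answer set $M$ of $P$, adding $\mathit{fix}_P(M)$ to the first subprogram of $\Pi'$ gives a coherent program. We say that $M$ *satisfies* $C$ if $C\cup\mathit{fix}_P(M)$ is coherent.

If $\Box_1=\exists^{st}$, the witnesses for the first quantifier are the *quantified answer sets*. Their costs are computed from $P_1\cup C^\omega$. *Brave reasoning* asks whether a given atom belongs to a quantified answer set whose cost is not dominated by that of another quantified answer set.

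Our reductions use three standard constructions. A program *guesses* an atom through an even negative loop. It evaluates a Boolean circuit through acyclic rules. It *charges* a vector $x$ with bits $x_{l,j}$ through the weak constraints $\leftarrow^\omega x_{l,j}\ [2^j@l,j]$, which make the cost equal to $x$.

### 2.3 Complexity classes

Reductions are polynomial-time many-one. For $t\ge1$, the classes $\Delta_{t+1}^P$ and $\Theta_{t+1}^P$ allow polynomial time with, respectively, polynomially and logarithmically many calls to a $\Sigma_t^P$ oracle. A language is in $BH_k(\Sigma_t^P)$ if there are $L_1\supseteq\dots\supseteq L_k$ in $\Sigma_t^P$ such that it consists of the words lying in an odd number of the $L_j$. A *$\Sigma_t$-formula* is a Boolean circuit preceded by $t$ alternating quantifier blocks, the first existential.

The problem $\mathrm{Odd}_t$ takes an integer $m$ and a $\Sigma_t$-formula $\varphi(j)$ whose free variables encode an integer. It asks whether

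$$j^*=\max\bigl(\{0\}\cup\{j\in[1,m]:\varphi(j)\}\bigr)$$

is odd. For $m=k$ it is $BH_k(\Sigma_t^P)$-hard by definition. It is $\Theta_{t+1}^P$-hard for unary $m$ and $\Delta_{t+1}^P$-hard for binary $m$, by the argument known for $t=1$ (Wagner 1987; Krentel 1988). Indeed, the true string of oracle answers of a machine is the lexicographically largest string whose positive answers are all correct. One prefixes a 1 to each such string and appends the resulting acceptance bit.

## 3 Runs, Matchings and Covers

From now on a test $\prec$ is fixed.

**Definition 2 (Runs and matchings).** A *run* is a possibly empty sequence of vectors $c_1,\dots,c_m$ such that

1. each term in even position dominates its predecessor, and
2. no term in odd position is dominated by an earlier term.

A *matching* of size $m$ is a family of $m$ pairs $(a_i,b_i)$ such that $b_i\prec a_j$ iff $i=j$, and $a_i\not\prec a_j$ for all $i,j$.

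We write $\rho(W)$ for the greatest length of a run, and $\mu(W)$ for the greatest size of a matching, with all vectors in $[0,W]^d$.

The odd-position terms of a run are distinct, so $\rho(W)\le2(W+1)^d$. A matching yields the run $a_1,b_1,a_2,b_2,\dots$, so $2\mu\le\rho$. Call a function *polylogarithmic* if it is $O(\log^eW)$ for some constant $e$. The *type* of a test is given by the second column of Table 1. Since $2\mu\le\rho$, the types are exhaustive and mutually exclusive.

**Definition 3 (Cover).** A *cover* of a finite set $A\subseteq\mathbb N^d$ is a set $D\subseteq A$ such that every element of $A$ dominated by an element of $A$ is dominated by an element of $D$. Let $\kappa(W)$ be the least integer such that every $A\subseteq[0,W]^d$ has a cover of at most that size.

Intuitively, $A$ is the set of costs of the second player's answer sets. Then $\kappa$ is the number of clones that the first player needs in order to expose all non-optimal replies.

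**Lemma 1 (Covers).** We have $\mu(W)\le\kappa(W)\le1+4d\,\mu(W)\ln(W+1)$. If $\prec$ is transitive, then $\kappa=\mu$.

*Proof.* Among the vectors of a matching, only $b_i$ dominates $a_i$, and the $b_i$ are distinct. Hence $\mu\le\kappa$.

For the upper bound, write $\mu=\mu(W)$. If $\mu=0$, nothing in the box dominates anything in it, and $\kappa(W)=0$. Otherwise we build a cover of $A$ greedily. Let $U\ne\emptyset$ be the set of dominated elements not yet covered. Let $\Delta\ge1$ be the largest number of elements of $U$ dominated by a single element of $A$.

For each $a\in U$ choose $b(a)\in A$ with $b(a)\prec a$. Draw an arc from $a$ to $a'\in U\setminus\{a\}$ if $a\prec a'$ or $b(a)\prec a'$. Out-degrees are at most $2\Delta-1$, so the underlying graph has average degree at most $4\Delta-2$. By Turán's theorem it has an independent set $I$ with $|I|\ge|U|/(4\Delta)$. The pairs $(a,b(a))$ with $a\in I$ form a matching, whence $\Delta\ge|U|/(4\mu)$.

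After $j$ greedy choices, at most $(W+1)^d\exp(-j/(4\mu))$ elements remain uncovered. This is less than 1 once $j>4d\mu\ln(W+1)$.

Finally, let $\prec$ be transitive and let $D$ be an inclusion-minimal cover. Each $b\in D$ dominates some $a_b\in A$ that no other element of $D$ dominates. If $a_b\prec a_{b'}$ with $b\ne b'$, then $b\prec a_{b'}$, a contradiction. So the pairs $(a_b,b)$ form a matching. ∎

Thus, among strict partial orders, covers of size at most one always exist exactly when there is no matching of size two. These are the interval orders (Fishburn 1970), which include the lexicographic order.

For hardness, long runs and large matchings must be constructed efficiently. This is where linear arithmetic matters. A *clique* of a relation $E$ on $\mathbb N^s$ is a sequence $x_1,\dots,x_m$ with $E(x_i,x_j)$ for all $i<j$. Let $\omega_E(W)$ be the greatest length of a clique in $[0,W]^s$.

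**Lemma 2 (Growth of cliques).** Let $E$ be an irreflexive Presburger relation.

1. If $\omega_E$ is not polylogarithmic, then from $m\ge1$ in binary one can compute in polynomial time vectors $x,v$ such that $x,x+v,\dots,x+mv$ is a clique. Moreover, $\omega_E(W)\ge W^\varepsilon$ for some $\varepsilon>0$ and all large $W$.
2. If $\omega_E$ is unbounded, then from $m$ in unary one can compute a clique of length $m$ in polynomial time.
3. Given a formula for $E$, it is decidable whether $\omega_E$ is polylogarithmic.

The proof is in Appendix A.

**Proposition 1.** For a test of type II, a run of length $m$ can be computed in time polynomial in $m$. For type III, a circuit mapping $i$ to the $i$-th term of a run of length $m$ can be computed in time polynomial in $\log m$. For type IV, the same holds for the pairs of a matching of size $m$. Given a formula for a test, one can decide whether it has type III and whether it has type IV.

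*Proof.* Let $E((a,b),(a',b'))$ hold iff $b\prec a$, $b'\prec a'$, $a\not\prec a'$ and $b\not\prec a'$. Let $E'$ be the intersection of $E$ with its converse. Both are irreflexive Presburger relations. For $m\ge2$, the cliques of length $m$ of $E$ are the runs of length $2m$, and those of $E'$ are the matchings of size $m$. Hence $\omega_E=\max(1,\lfloor\rho/2\rfloor)$ and $\omega_{E'}=\max(1,\mu)$. Apply Lemma 2, noting that a prefix of a run is a run. ∎

## 4 Complexity Results

We first classify a problem about sets of cost vectors, and then transfer the result to programs.

**Definition 4 (Undominated vector problem).** An instance of $\mathrm{Und}_t$ is a $\Sigma_t$-formula $\Phi(x,\gamma)$. Its free variables encode a vector $x\in[0,2^\beta)^d$ and a bit $\gamma$. Let

$$G=\{x:\Phi(x,1)\},\qquad A=G\cup\{x:\Phi(x,0)\}.$$

The question is whether some element of $G$ is dominated by no element of $A$.

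**Theorem 1 (Membership).** For every $t\ge1$, $\mathrm{Und}_t$ is in $BH_k(\Sigma_t^P)$, $\Theta_{t+1}^P$, $\Delta_{t+1}^P$ or $\Sigma_{t+1}^P$ if the test has type I$_k$, II, III or IV, respectively.

*Proof.* *Types I$_k$ and II.* Call a run *admissible* if its terms are in $A$ and its odd-position terms are in $G$. In a positive instance, every admissible run of even length can be extended by an undominated element of $G$. In a negative instance, every admissible run of odd length can be extended by an element of $A$ that dominates its last term. So an instance is positive iff its longest admissible run has odd length.

For $j$ in unary, the existence of an admissible run of length $j$ is a $\Sigma_t^P$ property, and these properties are nested. For type I$_k$, the values $j=1,\dots,k$ give membership in $BH_k(\Sigma_t^P)$. For type II, the greatest length is at most $\rho(2^\beta)=\beta^{O(1)}$, and binary search finds it with $O(\log\beta)$ queries.

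*Type III.* By Lemma 1, $A$ has a cover $D$ of size $\beta^{O(1)}$. An oracle may return dominating vectors that are much less useful than those in $D$. We therefore refine with regions, rather than with single vectors.

Write $\prec$ as a union of cells, with inequalities $f(b)+g(a)+e\ge0$. Choose $\ell=O(\beta)$, $\ell\ge1$, so that all values $g(a)$ on the box $[0,2^\beta)^d$ lie in $[-2^\ell,2^\ell)$. A *dyadic interval* is a subinterval of this range of the form $[j2^\lambda,(j+1)2^\lambda)$, with $0\le\lambda\le\ell$. Each integer in the range lies in $\ell+1$ dyadic intervals. Each final segment of the range is a union of at most $\ell+1$ of them.

A *tile* is a cell together with a dyadic interval $J$ for each of its inequalities. The tile *contains* $a$ if $a\equiv r'$ and $g(a)\in J$ for each inequality. A vector $b$ *captures* the tile if $b\equiv r$ and $f(b)+\min J+e\ge0$ for each inequality. For some $T=\beta^{O(1)}$, the following hold.

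- (a) Each vector of the box is contained in at most $T$ tiles, which can be listed in polynomial time.
- (b) If $b$ captures a tile containing $a$, then $b\prec a$.
- (c) For each $b$ there is a family $\mathcal T_b$ of at most $T$ tiles captured by $b$ that together contain all vectors of the box dominated by $b$.

Facts (a) and (b) are immediate. For (c), take each cell with $b\equiv r$. Split each condition $g(a)\ge-f(b)-e$ into dyadic intervals, and form all combinations.

The algorithm keeps a list $S$ of tiles, initially empty, and repeats three steps.

1. By prefix search, find $a\in G$ contained in no tile of $S$. If there is none, reject.
2. If no element of $A$ dominates $a$, accept.
3. For each tile containing $a$, ask whether some element of $A$ captures it. If so, add the tile to $S$.

By (a), a round takes polynomial time with a $\Sigma_t^P$ oracle. Acceptance is clearly correct, and rejection is correct by (b).

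Whenever step 3 is reached, some $b\in D$ dominates $a$. By (c), a tile of $\mathcal T_b$ contains $a$. That tile was not in $S$, and it is added in this round. Hence there are at most $|D|T+1$ rounds. The algorithm never needs to know $D$.

*Type IV.* Guess $a$, and check with two oracle calls that it is in $G$ and undominated. ∎

**Theorem 2 (Hardness).** For every $t\ge1$ and every test, $\mathrm{Und}_t$ is hard for the class given in Theorem 1.

*Proof.* *Types I$_k$, II and III.* We reduce from $\mathrm{Odd}_t$, with $m=k$, unary $m$ and binary $m$, respectively. Take a run $c_1,\dots,c_m$. For type I$_k$ it is a fixed run, and otherwise it comes from Proposition 1. In each case we can construct in polynomial time a $\Sigma_t$-formula $\Phi(x,\gamma)$ expressing

$$\exists i,j\ \bigl(1\le i\le j\le m\ \wedge\ \varphi(j)\ \wedge\ x=c_i\ \wedge\ \gamma=i\bmod2\bigr).$$

Then $A=\{c_i:i\le j^*\}$ and $G=\{c_i:i\le j^*,\ i\text{ odd}\}$. If $j^*$ is odd, then $c_{j^*}$ is in $G$ and undominated. If $j^*$ is even, each odd-position term up to $j^*$ is dominated by its successor, which is in $A$.

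*Type IV.* Given a $\Sigma_t$-formula $\varphi(i)$, it is $\Sigma_{t+1}^P$-hard to decide whether $\varphi(i)$ is false for some assignment $i$. Use Proposition 1 to obtain a matching $(a_i,b_i)$ indexed by these assignments. Let $\Phi(x,\gamma)$ express

$$\exists i\ \bigl((\gamma=1\wedge x=a_i)\vee(\gamma=0\wedge x=b_i\wedge\varphi(i))\bigr).$$

Then $G$ consists of the $a_i$, and $a_i$ is undominated in $A$ iff $\varphi(i)$ is false. ∎

**Theorem 3 (Completeness).** Fix a linear dominance test, and consider programs as in Section 2.

1. Coherence of $\exists^{st}P:C$ is complete for $BH_k(NP)$, $\Theta_2^P$, $\Delta_2^P$ or $\Sigma_2^P$ if the type is I$_k$, II, III or IV, respectively.
2. For fixed $n\ge2$, coherence with $n$ alternating quantifiers starting with $\exists^{st}$ is $\Sigma_n^P$-complete for types I–III, and $\Sigma_{n+1}^P$-complete for type IV.
3. If $\prec$ is nonempty, coherence of $\exists^{st}P_1\exists^{st}P_2:C$ is $\Sigma_2^P$-complete.

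Dualizing all quantifiers gives the complementary classes.

*Proof.* (1) Let $A$ be the set of costs of the answer sets of $P$, and $G$ the set of costs of those that satisfy $C$. Membership in either set is in NP, so coherence reduces to $\mathrm{Und}_1$.

Conversely, let $\Phi(x,\gamma)=\exists X\,\psi$. Let $P$ guess $x,\gamma,X$, enforce $\psi$, and charge $x$. Let $C=\{\leftarrow{\sim}\gamma\}$. Then $\exists^{st}P:C$ is coherent iff $\Phi$ is a positive instance. Apply Theorems 1 and 2.

(2) For membership, consider the problem that remains after the first $n-1$ answer sets have been chosen. If $\Box_n=\exists^{st}$, it is the problem in (1). If $\Box_n=\forall^{st}$, its complement reduces to $\mathrm{Und}_1$, with $G$ the set of costs of answer sets that violate $C$. So it is in $\Delta_2^P$ for types I–III. For type IV it is in $\Sigma_2^P$ or $\Pi_2^P$, according to $\Box_n$.

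Checking that an interpretation is an optimal answer set is in coNP. Prefixing $\Box_{n-1}$ thus gives a problem at the second level for types I–III, and at the third for type IV. Each further quantifier adds one level.

For hardness in types I–III, take a QBF $\exists X_1\forall X_2\cdots QX_n\,\psi$. Let $P_j$ guess $X_j$, and let $C$ enforce $\psi$. All costs are zero, so all answer sets are optimal by irreflexivity. The program is coherent iff the QBF is true.

For hardness in type IV, take a QBF $\exists X_1\forall X_2\cdots QX_n\,\overline QZ\,\psi$. Set $\chi=\neg\psi$ if $Q=\exists$, and $\chi=\psi$ otherwise. Take a matching $(a_i,b_i)$ indexed by the assignments to $X_n$. For $j<n$, let $P_j$ guess $X_j$. The program $P_n$

- guesses an assignment $i$ to $X_n$, an assignment to $Z$, and a fresh atom $\mathit{mark}$;
- charges $a_i$ if $\mathit{mark}$ is true;
- enforces $\chi$ and charges $b_i$ if $\mathit{mark}$ is false.

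Fix the earlier choices. Marked answer sets exist for every index $i$. By the matching property, they are optimal iff no assignment to $Z$ satisfies $\chi$ at $i$.

If $Q=\exists$, take $C=\{\leftarrow{\sim}\mathit{mark}\}$. The last quantifier says that some marked answer set is optimal, that is, $\exists X_n\forall Z\,\psi$. If $Q=\forall$, take $C=\{\leftarrow\mathit{mark}\}$. The last quantifier says that no marked answer set is optimal, that is, $\forall X_n\exists Z\,\psi$.

(3) For membership, guess both answer sets and check their optimality in coNP. For hardness, encode $\exists X_1\forall Z\,\psi$ by the preceding construction with $n=2$, $Q=\exists$ and $X_2=\emptyset$. This needs only a matching of size one.

The dual statements follow by replacing $C$ with a stratified program that is satisfied exactly when $C$ is violated. ∎

By Proposition 1, one can decide from a formula for the test which alternative of Theorem 3(2) applies.

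**Theorem 4 (Brave reasoning).** Fix a linear dominance test, used for both local and global weak constraints. Brave reasoning for $\exists^{st}P_1\forall^{st}P_2:C:C^\omega$ is complete for $BH_k(\Sigma_2^P)$, $\Theta_3^P$, $\Delta_3^P$ or $\Sigma_4^P$ if the type is I$_k$, II, III or IV, respectively.

*Proof.* Let $t=2$ for types I–III and $t=3$ for type IV. By Theorems 1 and 2, it suffices to show that brave reasoning is equivalent to $\mathrm{Und}_t$.

By the proof of Theorem 3, checking a quantified answer set is in $\Delta_2^P$ if $t=2$, and in $\Pi_2^P$ if $t=3$. Let $A$ be the set of costs of quantified answer sets, and $G$ the set of costs of those containing the query atom. Membership in either set is in $\Sigma_t^P$, which gives one reduction.

Conversely, given a $\Sigma_t$-formula $\Phi(x,\gamma)$, apply the reduction of Theorem 3(2) with $n=2$, and let $P_1$ also guess $x$ and $\gamma$. The projections of the quantified answer sets onto $(x,\gamma)$ are exactly the models of $\Phi$. Let $C^\omega$ charge $x$. Since $P_1$ has no weak constraints, the cost of a quantified answer set is $x$. The brave query $\gamma$ therefore succeeds iff $\Phi$ is a positive instance. ∎

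## 5 Applications

**Priority levels with tolerance.** For natural numbers $u,v$, let $u\lhd v$ mean either $u+\delta<v$ for a fixed $\delta\in\mathbb N$ (*absolute tolerance*), or $(1+\varepsilon)u<v$ for a fixed rational $\varepsilon>0$ (*relative tolerance*). Let $b\prec a$ if $b_l\lhd a_l$ at some level $l$, and at no higher level are the two entries related by $\lhd$ in either direction. These are lexicographic semiorders in the sense of Tversky (1969). The case $\delta=0$ is the standard semantics.

**Proposition 2.** Absolute tolerance has type III for every $d$. Relative tolerance has type III for $d=1$ and type IV for $d\ge2$.

*Proof.* Under absolute tolerance, two vectors neither of which dominates the other differ by at most $\delta$ at every level. Hence $\mu\le(\delta+1)^d$. On a single level, the sequence $m,m-1,m-1,\dots,0,0$ multiplied by $\delta+1$ is a run. So $\rho(W)=\Omega(W)$.

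For relative tolerance, write $1+\varepsilon=p/p'$ with integers $p>p'\ge1$. Let $d=1$. A value that dominates $a$ also dominates every larger value, so $\mu\le1$. The values $a_i=p(m-i)+1$ and $b_i=p'(m-i)$ give a run $a_0,b_0,\dots,a_m,b_m$. Again $\rho(W)=\Omega(W)$.

For $d=2$, let $N=pm$. For $0\le i\le m$, set

$$a_i=\bigl(p(N-i)+1,\ p'(N+i)\bigr),\qquad b_i=\bigl(p'(N-i),\ p(N+i)\bigr),$$

where the second entry has higher priority. We have $N+m\le(1+\varepsilon)N$ and $N\le(1+\varepsilon)(N-m)$. Hence no two of the $a_i$ are related by $\lhd$ at either level.

At level 2, $b_i\lhd a_j$ never holds, and $a_j\lhd b_i$ holds iff $j<i$. At level 1, $b_i\lhd a_j$ holds iff $j\le i$. So $b_i\prec a_j$ iff $i=j$, and $\mu(W)=\Omega(W)$. For $d>2$, pad with zeros. ∎

**Other tests.** The following examples show that every row of Table 1 occurs.

- The test $b\ne a$ has type I$_2$, since a third term of a run would have to equal both earlier terms.
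- For $d=1$, let $b\prec a$ iff $b\ne a$ and $b\le2a$. A cost is then optimal iff every other cost is more than twice as large. Successive odd-position terms of a run shrink by a factor of more than two. The terms $a_i=3^{m-i}$ and $b_i=2a_i$ give arbitrarily long runs. The type is II.
- Pareto dominance with $d=2$ has type IV, as witnessed by $b_i=(2i,2m-2i)$ and $a_i=b_i+(1,1)$.

**Condorcet winners.** In the problem Ckt-Condorcet$[k]$ of Gilboa et al. (2025), the input consists of $k$ circuits $V_1,\dots,V_k$ that map bit strings of a common length to natural numbers. The question is whether some string $x$ satisfies

$$\sum_{l=1}^k\operatorname{sgn}\bigl(V_l(x)-V_l(y)\bigr)>0\quad\text{for all }y\ne x.$$

They prove $\Delta_2^P$-completeness for $k\le2$. For fixed $k\ge3$ they obtain $\Delta_2^P$-hardness and membership in a subclass of $S_2^P$, and leave the exact complexity open.

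**Theorem 5.** Ckt-Condorcet$[k]$ is $\Delta_2^P$-complete for every fixed $k\ge1$.

*Proof.* Only membership remains to be shown. Let $d=k+1$, and let $b\prec a$ iff $b\ne a$ and $\sum_{l\le k}\operatorname{sgn}(a_l-b_l)\le0$. This is a linear dominance test. Of any two distinct vectors, at least one dominates the other, so $\mu\le1$. By Theorem 1, $\mathrm{Und}_1\in\Delta_2^P$.

Let $A=G$ consist of the vectors $(V_1(x),\dots,V_k(x),x)$. The last coordinate makes the vectors of distinct strings distinct. The undominated vectors are therefore exactly those of the Condorcet winners. ∎

## 6 Related Work

Weak constraints were added to ASP(Q) by Mazzotta et al. (2024). Cuteri et al. (2026) established the exact complexity of coherence and brave reasoning for two quantifiers. Both papers use lexicographic dominance. Covers generalize the single clone of the latter paper, and the algorithm for type III follows the counterexample-guided pattern used there.

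Other preference relations have been studied for ordinary ASP. Gebser et al. (2011) show that several criteria, including Pareto efficiency, lead to $\Sigma_2^P$-completeness. Brewka et al. (2023) develop the general framework *asprin* and analyze its complexity. Gilboa et al. (2025) prove $\Sigma_2^P$-completeness of a Pareto problem for circuits. So the difficulty of Pareto dominance was known. Our contribution is an exact classification of every Presburger-definable test.

Several proof ideas have earlier sources. The parity argument in Theorem 1 is the mind-change technique (see Beigel 1991). Lemma 1 extends the classical bound of Erdős on dominating sets in tournaments, which underlies the $S_2^P$ bound of Gilboa et al. Matching an unknown small certificate by dyadic boxes is an idea from the join algorithms of Abo Khamis et al. (2016).

Polylogarithmic bounds for semilinear graphs appear in Basit et al. (2021) and Tomon (2021). Bergsträßer et al. (2024) show that the existence of an infinite Presburger clique is witnessed by a subsequence of an arithmetic progression. Lemma 2 concerns finite cliques and their size relative to the box. It also applies when no infinite clique exists, as happens for Pareto matchings in $\mathbb N^2$.

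## 7 Conclusion

For propositional ASP(Q) programs with a fixed linear dominance test, we determined when optimization raises the complexity of coherence with two or more alternating quantifiers. Assuming that the Polynomial Hierarchy does not collapse, it does so exactly when covers are not polylogarithmically bounded in the cost range. This condition is decidable.

Binary weights are essential to the jump. With unary weights and fixed $d$, all relevant runs have polynomial length, so the upper bound for type II applies to every test.

Two questions remain open. We have not given a procedure that distinguishes the types I$_k$ from type II. We have also not classified families of tests whose number of levels grows with the input.

## Appendix A: Proof of Lemma 2

We use Ramsey's theorem and three published results.

- A mixed integer linear system with a fixed number of integer variables can be solved in polynomial time (Lenstra 1983).
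- A feasible integer linear system with a fixed number of variables and constraints has a solution bounded by a polynomial in the largest absolute value of its coefficients (Papadimitriou 1981).
- For an existential Presburger formula that may also multiply by one integer parameter, it is decidable whether the formula is satisfiable for every value of the parameter (Bogart et al. 2017; Mansutti and Starchak 2025, Theorem 3).

Write $E$ as a union of cells with modulus $q$. Call a cell *diagonal* if $r\equiv r'\pmod q$.

### A.1 Arithmetic progressions: parts 1 and 3

For each inequality (1), put $h(x)=f(x)+g(x)+e$. The inequality becomes

$$h(x)+g(y-x)\ge0. \tag{2}$$

The *scale* of $x$ records the sign of $h(x)$ and the bit length of $|h(x)|$, for each of these finitely many functions $h$. Only polylogarithmically many scales occur in $[0,W]^s$.

Suppose that $\omega_E$ is not polylogarithmic. Then there are arbitrarily long cliques whose terms all have the same scale. Fix $m\ge1$. By the pigeonhole principle and Ramsey's theorem, there is a clique $x_0,\dots,x_{4m}$ such that

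- all terms have the same scale;
- all terms are congruent modulo $2mq$;
- all pairs $(x_i,x_j)$ with $i<j$ lie in one cell $\sigma$, which is therefore diagonal.

Put

$$v=\frac{x_{4m}-x_0}{2m}\in q\mathbb Z^s,\qquad z_i=x_0+iv\quad(0\le i\le m).$$

We claim that $(z_i,z_j)\in\sigma$ whenever $i<j$. The congruences hold. For each inequality (2) of $\sigma$, we must show that

$$h(z_i)+(j-i)\,g(v)\ge0.$$

Each $z_i$ lies on the segment from $x_0$ to $x_{4m}$, so $h(z_i)$ lies between $h(x_0)$ and $h(x_{4m})$. The common scale leaves three cases.

*Case $h=0$ on the clique.* Then $h(z_i)=0$, and the pair $(x_0,x_{4m})$ gives $g(v)\ge0$.

*Case $L\le h<2L$ on the clique, for some $L>0$.* The pair $(x_0,x_{4m})$ gives $2m\,g(v)>-2L$. Since $0<j-i\le m$, we get $(j-i)g(v)>-L$, while $h(z_i)\ge L$.

*Case $L\le-h<2L$ on the clique, for some $L>0$.* Each of the $4m$ consecutive pairs gives $g(x_{u+1}-x_u)\ge L$. Summing yields $g(v)\ge2L$, while $h(z_i)>-2L$.

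This proves the claim.

For a diagonal cell $\sigma$, let $S(\sigma,m)$ be the following system in $x\in r+q\mathbb Z^s$ and $v\in q\mathbb Z^s$: the pair $(x+iv,x+jv)$ satisfies the inequalities of $\sigma$ for

$$(i,j)\in\{(0,1),\ (0,m),\ (m-1,m)\}.$$

Each inequality is affine in $(i,j)$, and every integer pair with $0\le i<j\le m$ lies in the convex hull of these three points. So any solution gives a clique $x,x+v,\dots,x+mv$. The claim establishes the following property.

$(*)$ For every $m\ge1$, some system $S(\sigma,m)$ is feasible.

These systems have a fixed number of variables and constraints, and their coefficients are $O(m)$. Lenstra's algorithm finds a solution in time polynomial in $\log m$. Moreover, $(*)$ yields solutions with entries $m^{O(1)}$. Hence $(*)$ implies $\omega_E(W)\ge W^\varepsilon$ for some $\varepsilon>0$ and all large $W$. This proves part 1.

It also shows that $(*)$ holds iff $\omega_E$ is not polylogarithmic. Property $(*)$ says that the formula

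$$m\le0\ \vee\ \bigvee_\sigma\exists x,v\ S(\sigma,m)$$

holds for every value of the parameter $m$. This is decidable, which proves part 3.

### A.2 Explicit cliques: part 2

Let $F$ be the set of all linear forms $f,g$ that occur in the cells. For $F_0\subseteq F$, let $U(F_0)\subseteq\mathbb R^s$ be the common kernel of the forms in $F_0$. This is a rational subspace, so it is spanned by the lattice $U(F_0)\cap q\mathbb Z^s$.

Fix a basis of each such lattice. For $u\in U(F_0)$, let $\lfloor u\rfloor$ be the lattice point obtained by rounding down the coordinates of $u$ in that basis. There is an integer $K\ge1$, depending only on these fixed data, such that $|f(u-\lfloor u\rfloor)|\le K/2$ for all $F_0$, all $u\in U(F_0)$ and all $f\in F$.

Let $m\ge2$. For a diagonal cell $\sigma$ and a set $F_0\subseteq F$, consider the system in $z\in r+q\mathbb Z^s$ and real vectors $u_1,\dots,u_m\in U(F_0)$ that requires

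$$f(z+u_i)+g(z+u_j)+e\ \ge\ \begin{cases}0&\text{if }f,g\in F_0,\\ K&\text{otherwise,}\end{cases} \tag{3}$$

for all $i<j$ and all inequalities of $\sigma$.

Rounding the $u_i$ leaves the left side unchanged in the first case, and changes it by at most $K$ in the second. So a solution gives the clique $z+\lfloor u_1\rfloor,\dots,z+\lfloor u_m\rfloor$. There are constantly many systems, each of size polynomial in $m$ and with $s$ integer variables. They can all be solved in polynomial time. It remains to show that one is feasible.

Let $N=(K+1)(m+1)$. Since $\omega_E$ is unbounded, Ramsey's theorem gives a clique $x_0,\dots,x_N$ whose pairs all lie in one cell $\sigma$, and along which each form in $F$ is constant or strictly monotone. The cell is diagonal, because $x_1$ occurs in both positions of a pair. Let $F_0$ consist of the constant forms, and set

$$z=x_0,\qquad u_i=x_{(K+1)i}-x_0.$$

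Then $u_i\in U(F_0)$, and the first case of (3) holds.

In the second case, $f$ or $g$ is strictly monotone and integer-valued along the clique. Shift the corresponding index, $(K+1)i$ or $(K+1)j$, by $K$ in the direction in which that form decreases. The two indices remain in $[0,N]$ and in the same strict order, so the left side of (3) remains non-negative. It has decreased by at least $K$, so its original value was at least $K$. Thus the system is feasible. ∎
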